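# The critical current for 3-D adaptive line-of-sight (ALOS) guidance along straight lines with attitude-dependent crab angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for adaptive line-of-sight (ALOS) guidance treat the crab angles as constants. In an ocean current or wind, however, these angles are functions of the commanded heading and pitch. In this paper, we analyze the 3-D ALOS law without the constant-crab-angle assumption, for a kinematic vehicle with perfect autopilots that moves at constant speed through a constant current of unknown 3-D direction. For straight-line paths, we find the exact current-to-speed ratio below which small adaptive gains give uniform semi-global exponential stability (USGES), and above which some current defeats all gains. For path slopes $|\pi_v|\le 60^\circ$ and the best choice of projection bound and pitch limit, this ratio is $\cos(\pi_v)/\sqrt2$. On level paths the gains need not be small, whereas on every inclined path an arbitrarily weak cross current destabilizes some high-gain tunings. We also give a modified position-only law, without a pitch limit, that converges globally on every path of bounded curvature in every constant current slower than the vehicle.

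*Key words:* Guidance systems; adaptive control; path following; marine systems; aircraft.

## 1 Introduction

Line-of-sight guidance with integral action (ILOS) or adaptation (ALOS) steers a vehicle onto a path in spite of unknown drift. For ILOS, stability proofs model the current explicitly and give sufficient conditions on the gains (Børhaug et al., 2008; Wiig et al., 2015; Caharija et al., 2016). ALOS instead estimates the crab angles, and its proofs of uniform semi-global exponential stability (USGES) take these angles to be constant (Fossen, 2023; Fossen and Aguiar, 2024).

Recently, Coates and Fossen (2025) defined the crab angles as differences between the spherical coordinates of the velocity and those of the body axis. This yields a short cascade proof in 3-D. However, the crab angles are still assumed constant, as they are in the fixed-time variant of Yang et al. (2026). In a current, the crab angles change whenever the vehicle turns, so the assumption fails during the transients that a semi-global theorem describes. These results therefore do not say how strong a current ALOS can withstand. Coates and Fossen also leave global stability on arbitrary curved paths open.

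In this paper, we let a constant current generate the crab angles, assuming perfect autopilots and constant speed through the water. The contributions are: (1) the exact critical current on straight lines for the 3-D ALOS law with a pitch limit, when the projection bound is at most $45^\circ$ or the slope is at most $60^\circ$, with USGES for small gains below it and failure for all gains above it; (2) the corresponding value without a pitch limit, for every non-vertical line; (3) a proof that the gain restriction can be dropped on level lines and on no others; and (4) a modified law that converges globally on all curves of bounded curvature and is USGES on persistently turning ones. Section 2 gives the kinematics, Section 3 establishes the contraction property that replaces the cascade, Section 4 proves (1)–(3), Section 5 treats curved paths and Section 6 concludes.

## 2 Kinematic preliminaries

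The vehicle moves along its body $x$-axis with constant speed $U_r>0$ relative to the water or air. With heading $\psi$ and pitch $\theta$, its North–East–Down position satisfies

$$
\dot{\boldsymbol p}^n=U_r(\boldsymbol d+\boldsymbol c),\qquad 
\boldsymbol d=[\cos\theta\cos\psi,\ \cos\theta\sin\psi,\ -\sin\theta]^\top, \tag{1}
$$

where the constant vector $\boldsymbol c\in\mathbb R^3$ is the current divided by $U_r$. Neither $U_r$ nor $\boldsymbol c$ is known to the guidance law.

Until Section 5, the path is a straight line through $\boldsymbol p_0^n$ with azimuth $\pi_h$ and elevation $\pi_v\in(-\pi/2,\pi/2)$. We measure headings from the path azimuth, so that $\pi_h=0$. With $\boldsymbol R_y$ the elementary rotation about the $y$-axis, the tracking errors and the current in the PATH frame are

$$
[x_e,y_e,z_e]^\top=\boldsymbol R_y^\top(\pi_v)(\boldsymbol p^n-\boldsymbol p_0^n),\qquad [c_x,c_y,c_z]^\top=\boldsymbol R_y^\top(\pi_v)\boldsymbol c. \tag{2}
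$$

### 2.1 Crab angles in a current

Let $\chi$ and $\gamma$ be the azimuth and elevation of $\dot{\boldsymbol p}^n$. The spherical crab angles of Coates and Fossen (2025) are

$$
\beta_c=\chi-\psi \pmod{2\pi},\qquad \alpha_c=\theta-\gamma. \tag{3}
$$

By (1), both are functions of $(\psi,\theta)$. We keep this dependence by differentiating (2) directly. With $s:=-c_y$, this gives $\dot y_e=-U_rF$ and $\dot z_e=U_rG$, where

$$
\begin{aligned}
F(\psi,\theta)&=s-\cos\theta\sin\psi,\\
G(\psi,\theta)&=c_z+\sin\pi_v\cos\theta\cos\psi-\cos\pi_v\sin\theta .
\end{aligned} \tag{4}
$$

The model and the guidance law of Section 4 are symmetric under left–right and up–down reflections. We therefore take $s\ge0$ and $\pi_v\ge0$ from now on.

The PATH components of the unit vector $\boldsymbol d$ are $\cos\pi_v\cos\psi\cos\theta+\sin\pi_v\sin\theta$, $s-F$ and $G-c_z$. The Cauchy–Schwarz inequality applied to the first component gives

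$$
(F-s)^2+(G-c_z)^2\ge\cos^2\pi_v\sin^2\psi, \tag{5}
$$

with equality when $\tan\theta\cos\psi=\tan\pi_v$.

## 3 Trim curves on the sphere

We first study the attitudes that hold one or both errors constant.

**Definition 1 (Trim).** A *trim attitude* is a solution $(\psi^\circ,\theta^\circ)\in(-\pi/2,\pi/2)^2$ of $F=G=0$. The *trim crab angles* are $\beta_c^\circ=-\psi^\circ$ and $\alpha_c^\circ=\theta^\circ-\pi_v$.

**Proposition 1.** *If $\|\boldsymbol c\|<\cos\pi_v$, there is exactly one trim attitude, and*

$$
|\beta_c^\circ|\le\arcsin\frac{\|\boldsymbol c\|}{\cos\pi_v},\qquad |\alpha_c^\circ|\le\arcsin\|\boldsymbol c\|. \tag{6}
$$

**Proof.** The equations $F=G=0$ say that $\boldsymbol d$ has PATH components $(\pm a,s,-c_z)$, where $a=(1-s^2-c_z^2)^{1/2}>\sin\pi_v$. Then $\cos\theta\cos\psi=\pm a\cos\pi_v-c_z\sin\pi_v$, which is positive exactly for the upper sign. The first bound follows from (5). The second holds because the angle between $\boldsymbol d$ and the path is at most $\arcsin\|\boldsymbol c\|$. ∎

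The next result is the key to the global analysis. It says that trimming the pitch for a given heading, and then the heading for that pitch, is a contraction.

**Proposition 2 (Contraction of the trim curves).** *Let $\|\boldsymbol c\|<\cos(\pi_v)/\sqrt2$ and $\theta_m:=\pi_v+\arcsin|c_z|<\pi/2$.*

*(a) There is a smooth even function $\Theta$, nonincreasing on $[0,\pi]$, such that $G$ has the sign of $\Theta(\psi)-\theta$ for $|\theta|<\pi/2$. Moreover, $|\Theta|\le\theta_m$.*

*(b) The number $q:=s/\cos\theta_m$ is less than $1$. With $\Psi(\theta):=\arcsin(s/\cos\theta)$, we have $|(\Psi\circ\Theta)'|\le q$ everywhere.*

**Proof.** We have

$$
\frac{G}{\cos\theta}=\sin\pi_v\cos\psi-\frac{\cos\pi_v\sin\theta-c_z}{\cos\theta}.
$$

The last fraction has derivative $(\cos\pi_v-c_z\sin\theta)/\cos^2\theta>0$ and maps $(-\pi/2,\pi/2)$ onto $\mathbb R$. This proves (a), except for the bound.

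Put $w=1/\cos\Theta$, $X=\sin\pi_v\cos\psi$, $\rho^2=\cos^2\pi_v-c_z^2$ and $R=(\rho^2+X^2)^{1/2}$. Squaring $\cos\pi_v\tan\Theta=X+c_zw$ gives a quadratic equation in $w$, whose only positive root is

$$
w=(c_zX+R\cos\pi_v)/\rho^2 .
$$

Since $X^2+X'^2=\sin^2\pi_v$ and $|R'|\le|X'|$, we have $R^2+R'^2\le1-c_z^2$. Let $\omega=\arcsin|c_z|$, so that $\rho^2=\cos(\pi_v-\omega)\cos(\pi_v+\omega)$. The triangle inequality in $\mathbb R^2$ gives

$$
\sqrt{w^2+w'^2}\le\frac{\sin\omega\sin\pi_v+\cos\omega\cos\pi_v}{\rho^2}=\frac1{\cos\theta_m}.
$$

In particular, $|\Theta|\le\theta_m$.

The inequality $s<\cos\theta_m$ is equivalent to $s^2+2s|c_z|\sin\pi_v+c_z^2<\cos^2\pi_v$. This holds because the left side is at most $2\|\boldsymbol c\|^2$. Finally,

$$
|(\Psi\circ\Theta)'|^2=\frac{s^2w'^2}{1-s^2w^2}\le\frac{q^2-s^2w^2}{1-s^2w^2}\le q^2. \qquad ∎
$$

We also need the pitch angles at which every heading within $M$ of $\pi/2$ overcomes the cross current. For $M\in(0,\pi/2)$, they form the symmetric open interval

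$$
\mathcal S=\{\theta\in(-\pi/2,\pi/2):\ \cos\theta\cos M>s\}.
$$

**Proposition 3.** *If $\|\boldsymbol c\|<\cos\pi_v\min\{\sin M,\cos M\}$, then $\mathcal S$ contains $\pm\pi_v$, $\Theta(\pi/2)$ and $\Theta(\pi/2+M)$.*

**Proof.** By hypothesis, $s^2<\cos^2\pi_v\cos^2M-c_z^2$, which settles $\pm\pi_v$. Inequality (5) at $\psi=\pi/2+M$ with $G=0$ settles $\Theta(\pi/2+M)$. For $\theta=\Theta(\pi/2)$ we have $\sin\theta=c_z/\cos\pi_v$, so $\cos^2\theta\cos^2M\ge\cos^2M-c_z^2/\cos^2\pi_v>s^2$. ∎

### 3.1 Comparison with the constant-crab-angle model

At the trim attitude, the matrix $\boldsymbol J=-\partial(F,G)/\partial(\psi,\theta)$ is

$$
\boldsymbol J=\begin{bmatrix}\cos\theta^\circ\cos\psi^\circ&-\sin\theta^\circ\sin\psi^\circ\\[2pt] \sin\pi_v\cos\theta^\circ\sin\psi^\circ&(\cos\pi_v-c_z\sin\theta^\circ)/\cos\theta^\circ\end{bmatrix},\qquad J_{11},J_{22}>0. \tag{7}
$$

With constant crab angles, the corresponding matrix is diagonal. On an inclined line in a horizontal cross current, the off-diagonal entries of (7) are nonzero and have opposite signs. Each channel then drives the other, and there is no cascade even locally. Since $\Psi'=-J_{12}/J_{11}$ and $\Theta'=-J_{21}/J_{22}$ at trim, Proposition 2 bounds the loop gain:

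$$
|J_{12}J_{21}|\le q\,J_{11}J_{22}. \tag{8}
$$

## 4 ALOS guidance law in a constant current

The ALOS law of Fossen and Aguiar (2024) is

$$
\begin{aligned}
\psi_d&=\pi_h-\hat\beta_c-\arctan\frac{y_e}{\Delta_h},&
\dot{\hat\beta}_c&=\frac{k_h\Delta_h}{\sqrt{\Delta_h^2+y_e^2}}\operatorname{Proj}(\hat\beta_c,y_e),\\
\theta_d&=\pi_v+\hat\alpha_c+\arctan\frac{z_e}{\Delta_v},&
\dot{\hat\alpha}_c&=\frac{k_v\Delta_v}{\sqrt{\Delta_v^2+z_e^2}}\operatorname{Proj}(\hat\alpha_c,z_e),
\end{aligned} \tag{9}
$$

with look-ahead distances $\Delta_h,\Delta_v>0$ and adaptive gains $k_h,k_v>0$. The projection has the form

$$
\operatorname{Proj}(x,\tau)=\mu(x)\max\{\tau,0\}+\mu(-x)\min\{\tau,0\}.
$$

Here $\mu$ is Lipschitz and nonincreasing, equals $1$ on $(-\infty,M_0]$ and vanishes exactly on $[M,\infty)$, where $0<M_0<M<\pi/2$. This includes the operator used in the cited papers. The estimates start and remain in $[-M,M]$, and $\operatorname{Proj}$ is nonincreasing in its first argument.

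**Assumption 1.** The autopilots give $\psi=\psi_d$ and $\theta=\operatorname{sat}(\theta_d)$, where $\operatorname{sat}$ clips to $[-\theta_{\max},\theta_{\max}]$. Either $\pi_v<\theta_{\max}<\pi/2$, or $\theta_{\max}=\infty$.

**Assumption 2.** The vehicle obeys (1) with constant $U_r>0$ and constant $\boldsymbol c$.

A finite pitch limit keeps the attitude in the domain of (3). The case $\theta_{\max}=\infty$ is the law exactly as published.

Define the dimensionless gains $\kappa_h=k_h\Delta_h^2/U_r$ and $\kappa_v=k_v\Delta_v^2/U_r$. Put $\hat\psi=-\hat\beta_c$, $\hat\theta=\pi_v+\hat\alpha_c$, $\sigma_h=-\arctan(y_e/\Delta_h)$ and $\sigma_v=\arctan(z_e/\Delta_v)$. The closed loop consists of two coupled *channels* of the form

$$
u=\hat u+\sigma,\qquad \dot\sigma=\epsilon\,h\cos^2\sigma,\qquad \dot{\hat u}=\epsilon\kappa\operatorname{Proj}(\hat u-u_0,\sin\sigma), \tag{10}
$$

with $|\sigma|<\pi/2$, $|\hat u-u_0|\le M$ and the following data.

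| Channel | $u$ | $\hat u$ | $\sigma$ | $u_0$ | $h$ | $\epsilon$ | $\kappa$ |
|---|---|---|---|---|---|---|---|
| 1 (horizontal) | $\psi$ | $\hat\psi$ | $\sigma_h$ | $0$ | $F$ | $U_r/\Delta_h$ | $\kappa_h$ |
| 2 (vertical) | $\theta_d$ | $\hat\theta$ | $\sigma_v$ | $\pi_v$ | $G$ | $U_r/\Delta_v$ | $\kappa_v$ |

Let $\boldsymbol\xi=[y_e,z_e,\hat\beta_c-\beta_c^\circ,\hat\alpha_c-\alpha_c^\circ]^\top$. In these coordinates the vector field is bounded and Lipschitz, so solutions are unique and exist for all $t\ge0$.

The origin is *USGES* if for each $r>0$ there are $K,\lambda>0$ such that $\|\boldsymbol\xi(t)\|\le Ke^{-\lambda t}\|\boldsymbol\xi(0)\|$ whenever $\|\boldsymbol\xi(0)\|\le r$. Global attractivity and local exponential stability (LES) together imply USGES. Indeed, by compactness, all solutions from a ball reach the region of exponential decay within a common time, and Grönwall's inequality covers the time before.

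### 4.1 Two properties of a single channel

The first lemma uses a Lyapunov function of the classical Lur'e type. It also applies to the planar ALOS law of Fossen (2023) with a heading-dependent crab angle.

**Lemma 1.** *In (10), let $h=H(u)$, where $H$ is Lipschitz, $H(u^\circ)=0$, $H'(u^\circ)<0$ and $|u^\circ-u_0|<M$. For all $\epsilon,\kappa>0$, the equilibrium $(\sigma,\hat u)=(0,u^\circ)$ is LES. It is globally attractive if, in addition, $(u-u^\circ)H(u)<0$ for all $u\ne u^\circ$ with $|u-u_0|<\pi/2+M$.*

**Proof.** Normalize to $u_0=0$ and $\epsilon=1$. Put $a=-H'(u^\circ)$, $v=\hat u-u^\circ$ and $P(\sigma)=\operatorname{Proj}(u^\circ,\sigma)$. The function $P$ is piecewise linear with positive slopes. To first order, $\dot\sigma=-a(\sigma+v)$ and $\dot v=\kappa P(\sigma)$. Hence

$$
E=\tfrac12(\sigma+v)^2+\tfrac12v^2+\frac{2\kappa}{a}\int_0^\sigma P(\tau)\,d\tau \tag{11}
$$

satisfies $\dot E=-a(\sigma+v)^2-\kappa\sigma P(\sigma)+o(\sigma^2+v^2)$. This proves LES.

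For the global claim, take

$$
W=-\int_{u^\circ}^uH(\tau)\,d\tau+\kappa\int_0^\sigma\frac{\operatorname{Proj}(u^\circ-\tau,\sin\tau)}{\cos^2\tau}\,d\tau. \tag{12}
$$

The first term is nonnegative, and the second is at least $\kappa\mu(|u^\circ|)(1/\cos\sigma-1)$. Thus $W$ has compact sublevel sets. Its derivative is

$$
\dot W=-H^2\cos^2\sigma+\kappa H\big[\operatorname{Proj}(u^\circ-\sigma,\sin\sigma)-\operatorname{Proj}(u-\sigma,\sin\sigma)\big].
$$

The bracket is zero or has the sign of $u-u^\circ$, so $\dot W\le-H^2\cos^2\sigma$. A solution with $\dot W\equiv0$ has $u\equiv u^\circ$ and constant $\sigma$ and $\hat u$. Then $\operatorname{Proj}(u^\circ-\sigma,\sin\sigma)=0$, which forces $\sigma=0$. LaSalle's principle (Khalil, 2002) completes the proof. ∎

The second lemma allows an arbitrary continuous signal $h(t)$.

**Lemma 2 (Barrier).** *Let $\eta>0$, $\ u_0-M-\pi/2<r<l+\pi/2$ and $\kappa<\eta\cos^2(\max\{r-l,0\})$.*

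*(a) At any instant with $u=r$, $\hat u\ge l$ and $h\le-\eta$, we have $\dot u<0$.*

*(b) Suppose that, for all large $t$, $\hat u\ge l$, and $u\ge r$ implies $h\le-\eta$. Then eventually $u\le r$, and $\limsup\hat u\le\max\{r,u_0-M\}$.*

**Proof.** (a) If $\sigma\le0$, then $\dot\sigma<0$ and $\dot{\hat u}\le0$. Otherwise $0<\sigma\le r-l$, and $\dot u\le\epsilon(\kappa-\eta\cos^2(r-l))<0$.

(b) If $u>r$ for all large $t$, then $\frac{d}{dt}\tan\sigma\le-\epsilon\eta$. Hence $\sigma\to-\pi/2$ and $\hat u\to u_0-M$, so $u\to u_0-M-\pi/2<r$, a contradiction. Thus $u\le r$ at some late time, and this persists by (a). Afterwards $\sigma\le r-\hat u$. So $\hat u$ decreases at a rate bounded away from zero while it exceeds any fixed number larger than $\max\{r,u_0-M\}$. ∎

We call this an *upper barrier* at $r$. Reflection gives a *lower barrier* at $r$. It requires $\hat u\le l$, $\ l-\pi/2<r<u_0+M+\pi/2$, and $h\ge\eta$ whenever $u\le r$.

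### 4.2 The critical current

For a finite pitch limit, define

$$
c_{\rm crit}=\min\{\cos\pi_v\sin M,\ \ \cos\pi_v\cos M,\ \ \sin(\theta_{\max}-\pi_v)\}. \tag{13}
$$

**Theorem 1 (Critical current of the ALOS law).** *Let Assumptions 1–2 hold with $\theta_{\max}<\pi/2$, and let $M\le\pi/4$ or $\pi_v\le\pi/3$.*

*(i) If $0\le\bar c<c_{\rm crit}$, there is $\kappa_0>0$, depending only on $\pi_v,M,\theta_{\max}$ and $\bar c$, such that $\boldsymbol\xi=\boldsymbol0$ is USGES for all $\|\boldsymbol c\|\le\bar c$ and all $\Delta_h,\Delta_v,k_h,k_v>0$ with $\kappa_h,\kappa_v\le\kappa_0$.*

*(ii) If $\bar c>c_{\rm crit}$, there is a current with $\|\boldsymbol c\|\le\bar c$ such that, for all $\Delta_h,\Delta_v,k_h,k_v>0$, the errors $(y_e,z_e)$ fail to converge to zero from a nonempty open set of initial states.*

**Proof of (i).** Fix $\boldsymbol c$ with $\|\boldsymbol c\|\le\bar c$. Propositions 1–3 apply, $\theta_m<\theta_{\max}$, and $|\alpha_c^\circ|,|\beta_c^\circ|<M$. Write

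$$
\Theta_0=\Theta(0)=\pi_v+\arcsin c_z,\qquad \Theta_M=\Theta(\pi/2+M),\qquad\theta_-=\pi_v-M-\pi/2 .
$$

At all times, $|\psi|<\pi/2+M$, $\ \Theta_M\le\Theta(\psi)\le\Theta_0$ and $\theta_d>\theta_-$.

Below, $\delta>0$ is small. For each barrier we check the strict sign of $F$ or $G$ on a compact set of attitudes, which supplies $\eta$. Each barrier thus imposes one upper bound on $\kappa_h$ or $\kappa_v$, independent of the solution. All pitch barriers lie in $(-\theta_{\max},\theta_{\max})$, so saturation does not affect comparisons with them. All upper barriers exceed $-M$ and all lower barriers are below $\pi/2$. Hence only the condition relating $r$ to $l$ needs attention.

*Step 1: Two one-sided bounds.* Since $\cos\theta\ge\cos\theta_{\max}>0$, we have $F>0$ for $\psi\le-\delta/2$. Use a lower barrier there with $l=M$.

Likewise, $G<0$ for $\theta_d\ge\Theta_0+\delta/2$. Use an upper barrier there with $l=\pi_v-M$. This is admissible because $|\Theta_0-\pi_v|<\min\{M,\pi/2-M\}$. Thus, eventually,

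$$
\psi,\hat\psi\ge-\delta,\qquad\theta_d,\hat\theta\le\Theta_0+\delta . \tag{14}
$$

*Step 2: Choice of a corner.* We find $\psi_b$ and $\theta_b=\Theta(\psi_b)$ such that:

- (P1) $\pi/2-M<\psi_b\le\pi/2$, $\ \theta_b\in\mathcal S$ and $\theta_b>-M$;
- (P2) $\cos\theta\sin\psi_b>s$ for $\theta\in[\theta_b,\Theta_0]$;
- (P3) $\Theta_0-\theta_b<\pi/2$;
- (P4) $\theta_-\in\mathcal S$, or $\max\{\theta_b,\pi_v-M\}-\Theta_M<\pi/2$.

If $c_z\ge0$ or $\pi_v\le\pi/4$, take $\psi_b=\pi/2$. Then $\sin\theta_b=c_z/\cos\pi_v$, so $|\theta_b|<\min\{M,\pi/4\}$. Proposition 3 gives (P1), and $q<1$ gives (P2). For (P3), either $c_z\geq0$ and $\theta_b\ge0$, or $\Theta_0<\pi/4$ and $\theta_b>-\pi/4$.

If $c_z<0$ and $\pi_v>\pi/4$, take $\theta_b=0$ and $\cos\psi_b=|c_z|/\sin\pi_v$, which is less than $\sin M$. Then $\sin\psi_b>\cos M$ and $[\theta_b,\Theta_0]\subset[0,\pi_v]\subset\mathcal S$. This gives (P1)–(P3).

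For (P4), suppose that $\theta_-\notin\mathcal S$. Since $\theta_-<0$, Proposition 3 gives $\theta_-<\Theta_M$ and $\theta_-<-\pi_v$. The first inequality says that $\pi_v-M-\Theta_M<\pi/2$. The second says that $\pi_v<\pi/4+M/2$, and the hypothesis on $M$ and $\pi_v$ then yields

$$
\tan\pi_v\sin M\le\max\{\sqrt3,\ \tan(3\pi/8)/\sqrt2\}<2.
$$

It remains to show that $\theta_b-\Theta_M<\pi/2$, which is clear if $\theta_b\le0$. Otherwise $0<\theta_b<\pi/4$ and $c_z=\cos\pi_v\sin\theta_b$, so

$$
G\left(\tfrac\pi2+M,\ \theta_b-\tfrac\pi2\right)=\cos\pi_v\big[\cos\theta_b+(1-\tan\pi_v\sin M)\sin\theta_b\big]>0 .
$$

Hence $\theta_b-\pi/2<\Theta_M$ by Proposition 2(a).

*Step 3: Every solution is trapped.* Consider times after (14) has set in. Let $r_h=\psi_b-2\delta$ and

$$
\mathcal B=\{\psi\le r_h,\ \ \theta_d\ge\theta_b-\delta\}.
$$

On the face $\psi=r_h$, (P2) gives $F<0$. Lemma 2(a) applies with $l=-\delta$, since $r_h+\delta<\pi/2$. On the face $\theta_d=\theta_b-\delta$, we have $\Theta(\psi)\ge\theta_b$ and hence $G>0$. By (P3), the reflected Lemma 2(a) applies with $l=\Theta_0+\delta$. Therefore $\mathcal B$ is forward invariant.

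Suppose that a solution never enters $\mathcal B$. Let $r_v=\Theta(r_h)+\delta$, which exceeds $\theta_b$ and tends to $\theta_b$ as $\delta\to0$. Whenever $\theta_d\ge r_v$, we must have $\psi>r_h$, so $\Theta(\psi)\le r_v-\delta$ and $G<0$. An upper barrier with $l=\pi_v-M$ gives, eventually,

$$
\theta_d\le r_v,\qquad\hat\theta\le l_v:=\max\{r_v,\pi_v-M\}+\delta.
$$

If $\theta_-\in\mathcal S$, then $\theta_d\in[\theta_-,r_v]\subset\mathcal S$. Otherwise (P4) permits a lower barrier at $\Theta_M-\delta$ with $l=l_v$, and eventually $\theta_d\in[\Theta_M-\delta,r_v]\subset\mathcal S$. In both cases $\theta$ eventually stays in a fixed compact subset of $\mathcal S$.

From then on, $\psi\ge r_h$ implies $\sin\psi\ge\cos M$ and thus $F<0$. An upper barrier with $l=-\delta$ gives $\psi\le r_h$ eventually. A lower barrier with $l=\Theta_0+\delta$ then gives $\theta_d\ge\theta_b-\delta$. So the solution enters $\mathcal B$, a contradiction.

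*Step 4: The trap contracts.* Define the compact intervals

$$
A_0=[0,\psi_b],\qquad B_n=\Theta(A_n),\qquad A_{n+1}=\Psi(B_n).
$$

By (P2), $A_1\subset[0,\psi_b)$, so both sequences are nested. By Propositions 2(b) and 1, they shrink to $\{\psi^\circ\}$ and $\{\theta^\circ\}$.

Say that a variable *settles* in an interval if, for every $\delta>0$ and all sufficiently small $\kappa_h,\kappa_v$, it is eventually within $\delta$ of that interval along every solution. By Steps 1 and 3, $\psi$ settles in $A_0$ and $\theta_d$ in $B_0$, and eventually $|\psi|<\pi/2$.

Suppose that $\theta_d$ settles in $B_n$. Since $F=\cos\theta\,(\sin\Psi(\theta)-\sin\psi)$, we may place barriers just outside $A_{n+1}$. The upper barrier uses $l=-\delta$ and $\max A_1<\pi/2$. The lower barrier uses $l=M$. Hence $\psi$ settles in $A_{n+1}$.

Proposition 2(a) then allows barriers just outside $B_{n+1}$. The upper barrier uses $l=\pi_v-M$. The lower barrier uses $l=\Theta_0+\delta$ and (P3). Hence $\theta_d$ settles in $B_{n+1}$.

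The intervals contain the trim values, which lie within the projection bounds. By Lemma 2(b), $\hat\psi$ and $\hat\theta$ therefore settle in the same intervals. It follows that, for any prescribed neighborhood of the equilibrium in the coordinates $(\psi,\hat\psi,\theta_d,\hat\theta)$, finitely many barriers bring every solution into that neighborhood.

*Step 5: A region of exponential decay that does not depend on the gains.* By (8), there are $m_1,m_2,\eta>0$ with $J_{ii}m_i-|J_{ij}|m_j\ge2\eta m_i$ for $\{i,j\}=\{1,2\}$. Indexing the channels by $i$, put

$$
N=\max_{i=1,2}\ \max\left\{\frac{|u_i-u_i^\circ|}{m_i},\ \frac{|\hat u_i-u_i^\circ|}{2m_i}\right\}.
$$

Then $|\sigma_i|\le3m_iN$. By Taylor's theorem, there is $N_0>0$, independent of the tuning, with the following properties for $N\le N_0$: the saturation is inactive, $|\sigma_i|\le\pi/4$, and $u_i-u_i^\circ=\pm m_iN$ implies $\pm h_i\le-\eta m_iN$.

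If $u_i-u_i^\circ=\pm m_iN$, then

$$
\pm\dot u_i\le-\epsilon_i(\eta/2-3\kappa_i)\,m_iN .
$$

If $\hat u_i-u_i^\circ=\pm2m_iN$, then $\pm\sigma_i\le-m_iN$, and monotonicity of the projection gives

$$
\pm\dot{\hat u}_i\le-\tfrac12\epsilon_i\kappa_i\,\mu(|u_i^\circ-u_{0,i}|)\,m_iN .
$$

For $\kappa_i<\eta/6$, the upper Dini derivative thus satisfies $D^+N\le-\lambda N$ on $\{N\le N_0\}$, for some $\lambda>0$. By Step 4, every solution reaches $\{N\le N_0/2\}$ when $\kappa_h,\kappa_v$ are small. This proves USGES for the fixed $\boldsymbol c$.

*Step 6: Uniformity in the current.* Reaching $\{N\le N_0/2\}$ used finitely many strict inequalities for $F$ and $G$ on fixed compact sets. By (4), these persist with half the margin for all nearby currents. The constants of Step 5 can also be chosen locally uniformly, since the trim attitude and $\boldsymbol J$ are continuous in $\boldsymbol c$. A finite cover of the ball $\|\boldsymbol c\|\le\bar c$ gives a common $\kappa_0$. ∎

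**Proof of (ii).** There are two mechanisms of failure.

*The trim attitude is out of reach.* Suppose that $\bar c>\cos\pi_v\sin M$. Choose $\psi^\circ\in(M,\pi/2)$ with $\cos\pi_v\sin\psi^\circ\le\bar c$, and choose $\theta^\circ$ to give equality in (5). If instead $\bar c>\sin(\theta_{\max}-\pi_v)$, choose $\psi^\circ=0$ and $\theta^\circ\in(\theta_{\max},\pi/2)$ with $\sin(\theta^\circ-\pi_v)\le\bar c$.

In either case, take the current normal to the path for which $(\psi^\circ,\theta^\circ)$ is the trim attitude. Its norm is at most $\bar c$ and less than $\cos\pi_v$. If $(y_e,z_e)\to0$, then $(F,G)\to0$ by Barbalat's lemma, because $\psi$ and $\theta$ have bounded rates. Any limit point of $(\psi,\theta)$ is then a trim attitude with $|\psi|\le M$ and $|\theta|\le\theta_{\max}$. This contradicts the uniqueness in Proposition 1, so no solution converges to the path.

*The vehicle escapes.* In the remaining case, the middle term of (13) is strictly the smallest. Then $M>\pi/4$, and hence $\pi_v\le\pi/3$. Let $\psi^\dagger=\pi/2+M$ and $\theta^\dagger=-\arctan(\tan\pi_v/\sin M)$. Equality holds in (5), so the current normal to the path that makes $F=G=0$ at this attitude has norm $c_{\rm crit}$. Proposition 2 gives $\theta^\dagger=\Theta(\psi^\dagger)$ and $|\theta^\dagger|<\theta_{\max}$. Also,

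$$
\theta_-<-5\pi/12<-\arctan\sqrt6\le\theta^\dagger<\pi_v+M .
$$

Increase $s$ slightly and, if necessary, change $c_z$ by a much smaller amount. With $\theta^\dagger$ redefined as $\Theta(\psi^\dagger)$, we retain $\|\boldsymbol c\|\le\bar c$, $\ |\theta^\dagger|<\theta_{\max}$ and $\theta_-<\theta^\dagger<\pi_v+M$. In addition, we obtain $F(\psi^\dagger,\theta^\dagger)>0$ and $\theta^\dagger\ne\pi_v-M$.

Now fix any tuning. The vertical channel has sets with nonempty interior on which $\theta$ is arbitrarily close to $\theta^\dagger$, and which are forward invariant as long as $\psi$ is close enough to $\psi^\dagger$:

- If $\theta^\dagger>\pi_v-M$, take a small sublevel set of (11) for $H=G(\psi^\dagger,\cdot)$. The inequality $\dot E<0$ on its boundary survives a small change of $\psi$.
- If $\theta^\dagger<\pi_v-M$, take the set where $\hat\theta\le\pi_v-M+\delta$ and $|\sigma_v-(\theta^\dagger-\pi_v+M)|\le2\delta$. There $\sigma_v<0$, so $\hat\theta$ is nonincreasing. The sign of $G$ makes $\dot\sigma_v$ point inward on the other two faces.

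Start in such a set, with $\hat\psi$ close to $M$ and $\sigma_h$ close to $\pi/2$. While $F>0$, both $\sigma_h$ and $\hat\psi$ are nondecreasing, so $\psi$ can only move closer to $\psi^\dagger$. Hence $F\ge\eta>0$ for all time, and $y_e\to-\infty$. ∎

**Corollary 1.** *Let $\pi_v\le\pi/3$. Over all $M\in(0,\pi/2)$ and $\theta_{\max}\in(\pi_v,\pi/2)$, the largest critical current speed is*

$$
U_r\cos(\pi_v)/\sqrt2 .
$$

*It is attained exactly when $M=\pi/4$ and $\theta_{\max}\ge\pi_v+\arcsin(\cos(\pi_v)/\sqrt2)$.*

**Proof.** Maximize (13). ∎

**Remark 1.** A larger projection bound is not always safer. Take a level line, $M=60^\circ$ and a cross current of $0.6U_r$. The trim crab angle is $36.9^\circ$, well within the bound. Far downstream, however, the heading winds up to $150^\circ$, and the vehicle is swept away at a rate tending to $0.1U_r$. A model with a constant crab angle does not capture this dependence on the current.

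**Remark 2.** Iterating static characteristics, as in Step 4, is an idea from monotone small-gain theory (Angeli and Sontag, 2003). Low-gain integral control of stable plants is also classical (Desoer and Lin, 1985). The steps specific to ALOS are Proposition 2 and the global trapping argument, which together reach the exact threshold.

### 4.3 The law without a pitch limit

For $\theta_{\max}=\infty$, the commanded pitch can pass the vertical, where (1) still makes sense. Define

$$
c_\infty=\cos\pi_v\cos(\pi_v+M)-\sin\pi_v\sin(\pi_v+M)\sin M. \tag{15}
$$

**Theorem 2.** *Let Assumptions 1–2 hold with $\theta_{\max}=\infty$. For all $\pi_v\in[0,\pi/2)$, $M\in(0,\pi/2)$ and $\bar c\ge0$, statements (i) and (ii) of Theorem 1 hold with $c_{\rm crit}=\min\{\cos\pi_v\sin M,\ c_\infty\}$.*

**Proof.** (i) Since $c_\infty>0$, we have $\pi_v+M<\pi/2$ and $c_\infty\le\cos\pi_v\cos M$. Theorem 1(i) therefore applies with an auxiliary pitch limit close to $\pi/2$. It suffices to show that this limit is eventually inactive.

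For $\theta=\pi/2+\tau$ with $0\le\tau\le\pi_v+M$, the bound $\cos\psi\ge-\sin M$ gives $G\le\bar c-c_\infty<0$. For $\theta=-\pi/2-\tau$ with $0\le\tau\le M-\pi_v$, we have $G\ge\cos M-\bar c>0$. Thus $G$ has the sign of $\Theta(\psi)-\theta$ over the whole range of commands.

Moreover, $G(\pi/2+M,\ \pi_v+M-\pi/2)=c_\infty+c_z>0$, so $\Theta_M>\pi_v+M-\pi/2$. We may therefore use a lower barrier at $\Theta_M-\delta$ with $l=\pi_v+M$, together with the upper barrier of Step 1. Eventually $|\theta_d|\le\theta_m+\delta$, as required. Uniformity in $\boldsymbol c$ follows as in Step 6.

(ii) If $\bar c>c_\infty$, take $c_z=\bar c$ and $c_x=c_y=0$. At $(\psi,\theta)=(\pi/2+M,\ \pi/2+\pi_v+M)$, we have

$$
F=\sin(\pi_v+M)\cos M>0,\qquad G=\bar c-c_\infty>0 .
$$

Start with $\sigma_h,\sigma_v,\hat\psi,\hat\theta$ close to their upper bounds. All four are then nondecreasing, and both errors diverge.

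Otherwise $\cos\pi_v\sin M<\bar c\le c_\infty$, so $\pi_v+M<\pi/2$. The first argument for Theorem 1(ii) applies, since limit points now satisfy $|\theta|\le\pi_v+M$. ∎

**Remark 3.** If $c_\infty<0$, some solutions diverge even in still water. For $M=45^\circ$, this happens at slopes above approximately $26^\circ$. These solutions pitch past the vertical, outside the domain considered by Coates and Fossen (2025). They show that a semi-global statement on such lines needs a pitch limit or a smaller $M$.

### 4.4 The restriction on the gains

**Theorem 3.** *Let Assumptions 1–2 hold, with or without a pitch limit.*

*(i) If $\pi_v=0$ and $\|\boldsymbol c\|<c_{\rm crit}$, then $\boldsymbol\xi=\boldsymbol0$ is USGES for all $\Delta_h,\Delta_v,k_h,k_v>0$.*

*(ii) Let $\pi_v>0$, $c_x=c_z=0$ and $0<s<\cos\pi_v\sin M_0$. Put $\varrho=\sin\theta^\circ\tan\psi^\circ>0$. Then $\boldsymbol\xi=\boldsymbol0$ is unstable if*

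$$
\frac{\Delta_h}{\Delta_v}=\frac{J_{11}}{J_{22}},\qquad k_h\Delta_h=k_v\Delta_v,\qquad\kappa_h>J_{11}(1+\varrho^{-2}). \tag{16}
$$

**Proof.** (i) Here $G=c_z-\sin\theta$ does not depend on $\psi$. Since $|c_z|<c_{\rm crit}$, Lemma 1 applies to the vertical channel, and $\theta\to\theta^\circ$ exponentially.

In the horizontal channel, $h=H(\psi)+\varepsilon(t)$, where $H(\psi)=s-\cos\theta^\circ\sin\psi$ and $\varepsilon$ decays exponentially. Since $\theta^\circ=\Theta(\pi/2)\in\mathcal S$, the function $H$ satisfies the hypotheses of Lemma 1. The function (12) obeys $\dot W\le C|\varepsilon|$ for a constant $C$, so every solution is bounded.

The limit set of a solution is invariant, and on it the vertical channel is at equilibrium. By Lemma 1, this set contains the origin. The origin is LES, as is seen from the sum of the two functions (11) with a large weight on the vertical one. Hence every solution converges.

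(ii) By (6), the projection is inactive near the origin. Since $\tan\theta^\circ=\tan\pi_v\cos\psi^\circ$, so is the saturation, and (7) gives $J_{12}J_{21}=-\varrho^2J_{11}J_{22}$. Let $\boldsymbol D=\operatorname{diag}(U_r/\Delta_h,\ U_r/\Delta_v)$, $\ \Omega=k_h\Delta_h$ and $p=U_rJ_{11}/\Delta_h$. The linearization in $\boldsymbol\sigma=[\sigma_h,\sigma_v]^\top$ is

$$
\ddot{\boldsymbol\sigma}+\boldsymbol{DJ}(\dot{\boldsymbol\sigma}+\Omega\boldsymbol\sigma)=\boldsymbol0 .
$$

The matrix $\boldsymbol{DJ}$ has eigenvalues $\nu=p(1\pm i\varrho)$, so the closed-loop eigenvalues solve $\lambda^2+\nu\lambda+\nu\Omega=0$. Separating real and imaginary parts shows that, for $\Omega>0$, a root is imaginary only at $\Omega=p(1+\varrho^{-2})$.

As $\Omega\to\infty$, the roots are asymptotic to $\pm\sqrt{-\nu\Omega}$. One of these has positive real part, because $\nu$ is not real. By continuity, there is such a root for every $\Omega>p(1+\varrho^{-2})$, which is the last condition in (16). ∎

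**Remark 4.** For example, take $\pi_v=45^\circ$, $s=1/\sqrt7$ and $M_0>30^\circ$. Then $\psi^\circ=30^\circ$ and $\varrho^2=1/7$, and (16) requires $\Delta_h/\Delta_v=2\sqrt6/7$ and $\kappa_h>8\sqrt{3/7}\approx5.24$. The mechanism is the flutter that circulatory forces cause in mechanical systems (Kirillov, 2013). It comes from the off-diagonal entries of (7), which the constant-crab-angle model omits.

## 5 Extension to curved paths

On a curved path, the crab angles needed to stay on the path vary with the tangent. On a level circle in a horizontal current, they oscillate once per lap, whereas (9) stops adapting as the errors vanish. We therefore estimate the vector $\boldsymbol c$, which is constant.

The design combines known ideas: a virtual target (Breivik and Fossen, 2005), current compensation through the velocity triangle (Belleter et al., 2019), and adaptation with a convex potential (Boffi and Slotine, 2021). The curved-path ILOS law of Schmidt-Didlaukies et al. (2024) is also related. Unlike the planar observer-based design of Belleter et al., it uses no relative velocity measurement, although it does not treat the sway dynamics.

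Let $\boldsymbol p_p(\varpi)$, $\varpi\in\mathbb R$, be a $C^2$ path parametrized by arc length, with unit tangent $\boldsymbol T$ and bounded curvature. Vertical tangents and self-intersections are allowed. With $\boldsymbol e=\boldsymbol p^n-\boldsymbol p_p(\varpi)$ and $\boldsymbol\Pi=\boldsymbol I-\boldsymbol T\boldsymbol T^\top$, define

$$
\bar{\boldsymbol e}=\frac{\boldsymbol e}{\sqrt{\Delta^2+\|\boldsymbol e\|^2}},\qquad
\boldsymbol\ell=\frac{\Delta\boldsymbol T-\boldsymbol\Pi\boldsymbol e}{\sqrt{\Delta^2+\|\boldsymbol\Pi\boldsymbol e\|^2}},\qquad
\hat{\boldsymbol c}=\frac{\boldsymbol\zeta}{\sqrt{1+\|\boldsymbol\zeta\|^2}},
$$

$$
\Lambda=\boldsymbol\ell^\top\hat{\boldsymbol c}+\sqrt{1-\|\hat{\boldsymbol c}\|^2+(\boldsymbol\ell^\top\hat{\boldsymbol c})^2},\qquad a=\Lambda\,\boldsymbol\ell^\top\boldsymbol T .
$$

The guidance law has states $\varpi,\hat U\in\mathbb R$ and $\boldsymbol\zeta\in\mathbb R^3$:

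$$
\boldsymbol d=\Lambda\boldsymbol\ell-\hat{\boldsymbol c},\qquad
\dot\varpi=a\hat U+k_1\boldsymbol T^\top\bar{\boldsymbol e},\qquad
\dot{\boldsymbol\zeta}=k_2\bar{\boldsymbol e},\qquad
\dot{\hat U}=k_3\,a\,\boldsymbol T^\top\bar{\boldsymbol e}. \tag{17}
$$

The choice of $\Lambda$ gives $\|\boldsymbol d\|=1$, and thus $\Lambda=\|\boldsymbol d+\hat{\boldsymbol c}\|\ge1-\|\hat{\boldsymbol c}\|>0$.

We call the path *persistently turning* if there are $L,\nu>0$ such that every arc of length $L$ has two tangents with $\|\boldsymbol T_1\times\boldsymbol T_2\|\ge\nu$. All closed curves and circular helices qualify.

**Theorem 4 (Curved paths).** *Let Assumption 2 hold with $\|\boldsymbol c\|<1$, and let the autopilots realize the direction $\boldsymbol d$ in (17) exactly. For all $\Delta,k_1,k_2,k_3>0$ and all initial states, the estimates are bounded, $\boldsymbol e\to\boldsymbol0$ and $\liminf\dot\varpi\ge U_r(1-\|\boldsymbol c\|)$. If the path is persistently turning, the origin of*

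$$
\boldsymbol\xi=\Big(\boldsymbol e,\ \ \boldsymbol\zeta-\boldsymbol c/\sqrt{1-\|\boldsymbol c\|^2},\ \ \hat U-U_r\Big)
$$

*is USGES, uniformly in $\varpi(0)$.*

**Proof.** With $\tilde{\boldsymbol c}=\boldsymbol c-\hat{\boldsymbol c}$ and $\tilde U=U_r-\hat U$,

$$
\dot{\boldsymbol e}=U_r\Lambda\boldsymbol\Pi\boldsymbol\ell-k_1\boldsymbol T\boldsymbol T^\top\bar{\boldsymbol e}+U_r\tilde{\boldsymbol c}+a\tilde U\boldsymbol T. \tag{18}
$$

The function

$$
V=\sqrt{\Delta^2+\|\boldsymbol e\|^2}-\Delta+\frac{U_r}{k_2}\Big(\sqrt{1+\|\boldsymbol\zeta\|^2}-\boldsymbol c^\top\boldsymbol\zeta-\sqrt{1-\|\boldsymbol c\|^2}\Big)+\frac{\tilde U^2}{2k_3}
$$

is radially unbounded, has a positive definite Hessian, and attains its minimum $0$ at $\boldsymbol\xi=\boldsymbol0$. The adaptation laws cancel the last two terms of (18), leaving

$$
\dot V=U_r\Lambda\,\bar{\boldsymbol e}^\top\boldsymbol\Pi\boldsymbol\ell-k_1(\boldsymbol T^\top\bar{\boldsymbol e})^2\le0 .
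$$

Fix a sublevel set of $V$, and let $C$ denote positive constants that are uniform on it. There $V$ is comparable to $\|\boldsymbol\xi\|^2$, $\ a\ge1/C$ and $\dot V\le-\|\boldsymbol e\|^2/C$. The right side of (18) is smooth in $(\boldsymbol T,\boldsymbol\xi)$ and vanishes at $\boldsymbol\xi=\boldsymbol0$. Since $\dot{\boldsymbol T}$ is bounded, $\|\dot{\boldsymbol e}\|,\|\ddot{\boldsymbol e}\|\le C\|\boldsymbol\xi\|$. Barbalat's lemma gives $\boldsymbol e\to\boldsymbol0$ and then $\dot{\boldsymbol e}\to\boldsymbol0$.

Put $b=\|\boldsymbol e\|+\|\dot{\boldsymbol e}\|$. Projecting (18) gives $\|\boldsymbol\Pi\tilde{\boldsymbol c}\|\le Cb$. At $\boldsymbol e=\boldsymbol0$, we have $\boldsymbol T^\top\boldsymbol d=(1-\|\boldsymbol\Pi\hat{\boldsymbol c}\|^2)^{1/2}$. Therefore

$$
\dot\varpi=\boldsymbol T^\top(\dot{\boldsymbol p}^n-\dot{\boldsymbol e})\ge U_r\Big(\sqrt{1-\|\boldsymbol\Pi\boldsymbol c\|^2}+\boldsymbol T^\top\boldsymbol c\Big)-Cb\ge U_r(1-\|\boldsymbol c\|)-Cb. \tag{19}
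$$

This proves the first claim.

For the second, let $\tau=2L/(U_r(1-\|\boldsymbol c\|))$ and $n=\|\boldsymbol\xi(t)\|>0$. Suppose that $\|\boldsymbol e\|\le\delta^2n$ on $[t,t+\tau]$, with $\delta$ small. Taylor's formula on intervals of length $\delta$ gives $b\le C\delta n$ there. Since $n\le C$, (19) shows that the target covers an arc of length at least $L$.

On this interval $\tilde{\boldsymbol c}$ varies by at most $C\delta^2n$, and $\|\boldsymbol\Pi\tilde{\boldsymbol c}\|\le C\delta n$ for two uniformly non-parallel tangents. Hence $\|\tilde{\boldsymbol c}\|\le C\delta n$, and (18) gives $|\tilde U|\le C\delta n$. Thus $n\le C\delta n$, which is false for a sufficiently small fixed $\delta$.

So $\|\boldsymbol e\|>\delta^2n$ somewhere on the interval. Together with $\|\dot{\boldsymbol e}\|\le Cn$, this gives $\int_t^{t+\tau}\|\boldsymbol e\|^2\ge n^2/C$. Hence $V(t+\tau)\le(1-1/C)V(t)$, which proves USGES. ∎

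The condition $\|\boldsymbol c\|<1$ cannot be relaxed: otherwise no guidance law makes progress along a line directed against the current.

## 6 Conclusions

This paper determines how strong a constant current the 3-D ALOS law can withstand on a straight line when the crab angles depend on the attitude. For slopes up to $60^\circ$, the best critical speed is $U_r\cos(\pi_v)/\sqrt2$, attained with a projection bound of $45^\circ$ and a sufficiently wide pitch limit. Below the critical value, USGES holds for all gains on level lines. On inclined lines it holds for small gains, and some gain restriction is necessary. Estimating the current vector instead of the crab angles gives global convergence on all curves of bounded curvature, for all currents slower than the vehicle.

The results are kinematic, and the bound $\kappa_0$ is not given in closed form. The thresholds are worst cases over all current directions and may be larger for purely horizontal currents. The borderline case $\bar c=c_{\rm crit}$, the pitch-limited case with both $M>45^\circ$ and $\pi_v>60^\circ$, and the effect of autopilot dynamics remain open.
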